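# The Limits of Optimistic Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Flennerhag et al. (2023) show that optimistic meta-gradients converge at the rate $O(1/T^2)$ under conditions on the update rule and its hints. Their experiments meta-learn one learning rate per parameter. We ask whether any meta-learner can give this update rule the accelerated rate on all smooth convex functions, and prove that no deterministic one can. The learning rates may be unbounded, negative, and arbitrary functions of everything observed along the trajectory. No such method has an anytime rate $O(t^{-p})$ with $p>8/5$. Even with a known horizon, the best iterate has worst-case error $\Omega(\log T/(T^2\log\log T))$. The proofs use only that a parameter with zero partial derivative does not move. Learning rates chosen with full knowledge of the objective do attain $O(1/t^2)$, so good learning rates exist but cannot be predicted.

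## 1 Introduction

A common use of meta-learning is to tune an optimiser while it runs. Flennerhag et al. (2023) analyse this on a single convex task. They obtain the rate $O(1/T)$ for standard meta-gradients. They obtain $O(1/T^2)$, the rate of Nesterov (1983), when the meta-learner receives accurate *hints* about its next gradient. Both guarantees depend on a comparator in meta-parameter space, and the second also on the quality of the hints. These quantities are under control when the meta-parameter is the update itself, which recovers momentum. Their ImageNet experiment uses a different rule.

**The learner** in that experiment takes gradient steps with an element-wise learning rate,
$$x_{t+1}=x_t-w_{t+1}\odot\nabla f(x_t). \tag{1}$$
**The meta-learner** chooses $w_{t+1}$ from past observations. It controls as many numbers as a momentum buffer holds. If no partial derivative vanishes, it can steer the learner to any point. It is therefore natural to expect that good enough hints would accelerate (1). We show that they cannot.

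The closest results concern a scalar step size fixed in advance. The silver schedule attains $O(T^{-1.271\ldots})$ (Altschuler and Parrilo, 2025). Ma and Chen (2026) ruled out $O(T^{-2})$, and subsequent work showed that the silver rate is optimal (Ye and Liu, 2026; Jeong and Hong, 2026). For guarantees that hold at every iteration, the exponent is $1.119\ldots$ (Zhang et al., 2025; Ye and Liu, 2026), with the first lower bound due to Tsai et al. (2026).

These lower bounds are stronger than ours for fixed schedules, but they do not extend to learned ones. Indeed, an adaptive scalar step size beats the silver rate (Divilkovskiy, 2026). For adaptive element-wise learning rates, we know of no lower bound on smooth convex functions beyond the $\Omega(1/T^2)$ that applies to all first-order methods. We contribute the following:

1. We prove that the anytime exponent of (1) is at most $8/5$ under every deterministic meta-learner. This follows from a trade-off between final accuracy and overshoot (Section 5).
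2. We rule out $O(1/T^2)$ even for the best iterate at a known horizon (Section 6).
3. We show that clairvoyant learning rates attain $O(1/t^2)$ at every iteration (Section 6.1).

## 2 Meta-learning meets lazy optimisation

**Problem definition.** Fix $x_0\in\mathbb R^d$. Let $\mathcal F(L,R)$ be the set of convex $f:\mathbb R^d\to\mathbb R$ that have an $L$-Lipschitz gradient and a unique minimiser $x^*$ with $\|x_0-x^*\|=R$. Norms are Euclidean, $f^*=f(x^*)$, and $x^i$ is the $i$th component of $x$.

**Algorithm.** We place no restriction on how the meta-learner processes its observations.

**Definition 1.** A *lazy method* chooses $x_{t+1}$ as a deterministic function of the germs of $f$ at $x_0,\dots,x_t$, subject to
$$\partial_if(x_t)=0\quad\Longrightarrow\quad x^i_{t+1}=x^i_t .$$
It may know $L$, $R$, $d$ and the horizon $T$.

The germ at a point consists of all local information there, including the value, the gradient and any higher derivatives that exist. Lazy methods are exactly the instances of Algorithm 1.

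> **Algorithm 1: Meta-learned element-wise learning rates.**
> For $t=0,1,\dots,T-1$:
> 1. Observe $f$ locally at $x_t$.
> 2. Choose $w_{t+1}\in\mathbb R^d$ from all observations so far.
> 3. Set $x_{t+1}=x_t-w_{t+1}\odot\nabla f(x_t)$.

**Update rule.** With exact gradients, the standard and optimistic ImageNet updates of Flennerhag et al. (2023) are lazy. So is the averaged sequence $\bar x_t$ of their convex optimistic algorithm under $\varphi(x,w)=x-w\odot\nabla f(x)$, for any hints computed along that sequence. Other examples are diagonal AdaGrad (Duchi et al., 2011), hypergradient descent on the step size (Baydin et al., 2018), and momentum that is masked wherever the gradient vanishes, as in cautious optimisers (Liang et al., 2024).

The definition excludes ordinary momentum and weight decay. It also excludes bootstrapped targets that query $f$ away from the trajectory.

## 3 Learned Learning Rates in the Convex Setting – An Overview

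We begin with an informal account. The formal statements are Theorems 3 and 4.

**Guarantees at every iteration.** The accelerated bounds of Nesterov and of Flennerhag et al. use parameters that do not depend on the horizon. A lazy method falls short of such a bound by a polynomial factor.

**Theorem 1 (Informal).** *No lazy method guarantees $f(x_t)-f^*=O(LR^2/t^{p})$ for all $t$, uniformly in the dimension, if $p>8/5$.*

A rough calculation explains the exponent. The hard function is a smoothed maximum of many coordinates, each of which must travel a unit distance. The target accuracy is about $LR^2/N$.

Suppose that all coordinates advance by $D$ in one step. The adversary hides a kink in the region just crossed. Past the kink, the coordinates receive random offsets of size $H$. Only those near the maximum have a nonzero derivative, so the method regains control of only a fraction $(NH)^{-1/2}$ of them per step.

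By giving up a fraction $1/T$ of the coordinates per step, the adversary can sustain $H\approx ND^2/(kT)$ for $k$ steps. The next joint move must then wait $k\approx(N^2D^2/T)^{1/3}$ steps. If every iterate is to be accurate, we need $D\lesssim N^{-1/2}$. Covering a unit distance at speed $D/k$ now takes $T\gtrsim N^{5/8}$ steps.

**Guarantees at a known horizon.** A method that only cares about one iterate can risk long steps. The argument above forces it to take such steps at about $\log T/\log\log T$ different scales. A second device charges for each scale separately.

**Theorem 2 (Informal).** *The best of the first $T$ iterates of a lazy method has worst-case error $\Omega\big(LR^2\log T/(T^2\log\log T)\big)$.*

## 4 Analysis preliminaries: Resisting Oracles

We build the objective while the method runs (Nemirovsky and Yudin, 1983) and smooth a maximum of affine functions (as in Guzmán and Nemirovski, 2015). Controlling which partial derivatives vanish is familiar from the zero-respecting algorithms of Carmon et al. (2020). There a coordinate stays available once discovered, whereas our adversary withdraws it repeatedly. Penalising a long step with a new piece of the objective is an idea from the lower bounds for fixed schedules (Kornowski and Shamir, 2024; Tsai et al., 2026; Ma and Chen, 2026).

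**Normalisation.** Let $N$ exceed a sufficiently large absolute constant, let $T\le N/20$, and put
$$\Lambda=\lceil\log_2N\rceil,\qquad \kappa=\Lambda^4,\qquad n=2^{6\Lambda},\qquad L=N/n .$$
Asymptotic notation refers to $N\to\infty$. We work in any dimension $d\ge 2n$, with $x_0=0$. The point $x^*$ has its first $n$ entries equal to $-2$, its next $n$ equal to $-4$, and the rest zero. Thus $LR^2=20N$. Translation and rescaling preserve laziness and $(f-f^*)/(LR^2)$, so this covers all $L$, $R$ and $x_0$.

**Moreau envelopes.** For a convex $F:\mathbb R^d\to\mathbb R$, the envelope
$$f(x)=\min_p\ F(p)+\tfrac L2\|x-p\|^2$$
is convex and $L$-smooth. It has the same minimum and minimisers as $F$. The minimising $p$, called the proximal point, is continuous in $x$, and $\nabla f(x)=L(x-p)\in\partial F(p)$.

**Resisting oracles.** At time $t$ the adversary sees $x_t$, chooses a convex *model* $F_t$, and answers with the germ of its envelope. Let $p_t$ be the proximal point of $x_t$ under $F_t$. If the method is undefined on some history, we let it stay put. We call the change at time $t$ *invisible* if $F_t=F_{t-1}$ near $p_s$ for every $s<t$.

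**Lemma 1.** *Suppose that all changes up to time $u$ are invisible, that $F_u(x^*)\le-1$, and that $F_t(p_t)>-1$ for $t\le u$. Then there is $f\in\mathcal F(L,R)$ on which the method generates $x_0,\dots,x_{u+1}$, with*
$$f(x_t)-f^*\ge 1+F_t(p_t)\qquad(t\le u).$$
*If an affine $\ell$ is negative at $p_0,\dots,p_u$ and at $x^*$, we can also arrange that*
$$f(x_{u+1})-f^*\ge \ell(x_{u+1})-\|\nabla\ell\|^2/(2L).$$

Proof: Appendix B.

## 5 Analysis

We call $i\in[n]$ a *column* and coordinate $n+i$ its *twin*. The models are built from affine *sentinels*
$$\ell(x)=\alpha+\frac\eta b\sum_{i\in S}\big(x^i_{t'}-x^i+x^{n+i}\big), \tag{2}$$
where $S$ is a set of $b$ columns, $\eta>0$, and $x_{t'}$ is an iterate already seen. Different sentinels use disjoint sets $S$. A column is *spent* once it belongs to a sentinel of the model.

Each model is the maximum of the functions $x^i+B^i(x)$ for $i\in[n]$, where
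$$B^i(x)=\frac in+\sum_j\big(h_j(x)+v_j^i\big)_+ . \tag{3}$$
The sum runs over *gates*, of which there are none initially. Gate $j$ consists of offsets $v_j^i\ge0$ and a maximum $h_j$ of sentinels.

In Section 6 the maximum that defines the model also includes *holds*. A hold has the form $\max_i\{\text{const}_i+B^i(x)\}+\ell(x)$, with its own sentinel $\ell$ and with the $B^i$ as they were when the hold was added.

In either case, $F_t$ is a maximum of finitely many affine functions. The gradient of each is a sum of distinct sentinel gradients and at most one basis vector $e_i$, $i\in[n]$. The gradient reported at time $t$ is therefore
$$L(x_t-p_t)=\sum_{i=1}^n\pi_t^ie_i+\sum_\ell\theta_{t,\ell}\nabla\ell,\qquad \pi_t^i\ge0,\quad\sum_i\pi^i_t\le1,\quad\theta_{t,\ell}\in[0,1]. \tag{4}$$
Moreover, $\pi_t^i>0$ only if $p_t^i+B^i(p_t)=F_t(p_t)$.

**Definition 2.** Column $i$ *wakes* at time $t$ if $\pi_t^i>0$. Its *record* is given by $r_0^i=0$ and $r^i_{t+1}=\min\{r^i_t,p^i_t\}$. Its *jump* at time $t$ is $\delta_t^i=\min\{1,(r_t^i-x_t^i)_+\}$. We say that it jumps if $\delta_t^i>0$.

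An unspent column has $p_t^i=x_t^i-\pi_t^i/L$, and by laziness its twin stays at zero. If it does not wake at time $t$, it does not move, and so it does not jump at time $t+1$. We will only spend columns that have jumped. Hence a column that has never woken is unspent and sits at zero.

The record of an unspent column falls by at most $(r_t^i-x_t^i)_++\pi_t^i/L$ at time $t$. For any $\sigma\in(0,1]$, this gives
$$\min\{\sigma,-r^i_{t+1}\}\le\sum_{s\le t}\big(\min\{\delta_s^i,\sigma\}+\pi_s^i/L\big). \tag{5}$$
Summed over columns, the terms $\pi_s^i/L$ contribute at most $n/N$ per step. Progress must therefore come from jumps. Each jump, however, leaves room to hide a sentinel.

**Lemma 2.** *Let $S$ consist of $b$ columns that are unspent before time $t$, jumped by at least $D>0$ at a time $t'\le t$, and did not wake at times $t',\dots,t-1$. Then the sentinel (2) satisfies*
$$\ell(p_s)\le\alpha-\eta D\quad(s<t'),\qquad \ell(p_s)=\alpha\quad(t'\le s<t),$$
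$$\ell(x_t)=\alpha,\qquad \ell(x^*)\le\alpha-\eta D-2\eta .$$
*If it enters the model at time $t$, then $\ell(p_t)\ge\alpha-2\eta^2/(bL)$.*

The staircase $i/n$ in (3) limits how quickly columns are discovered.

**Lemma 3.** *Suppose that, at time $t$, all columns that have not woken before have zero offsets. Then at most $2n/\sqrt N$ columns wake for the first time at $t$. If $i$ is one of them, then $p_t^{i'}<(i-i')/n$ for every column $i'$.*

Proofs: Appendix B.

Our main tool slows down the rediscovery of columns. A *channel* has a width $\sigma\in[N^{-1/4},1]$. At each time $t$ at which it runs, it watches an interval $\Omega_t\subseteq[n]$ of at most $\sigma n$ columns. It reacts to a set $E_t\subseteq\Omega_t$ of unspent columns whose jumps are at most $\sigma$. All channels share a clock, either $\tau_t=t$ or $\tau_t=T$, and run only when $\tau_t\ge\sqrt N/\kappa$.

Holds will use only columns *reserved* for them. A column can be reserved only at a time when it jumps, before the channels act. The set $E_t$ contains no reserved columns.

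> **Algorithm 2: A channel at time $t$.**
> 1. For $m\in\{2^{-1},\dots,2^{-\Lambda}\}$, let $D(m)$ be the $(mn)$th largest jump in $E_t$, or $0$ if $|E_t|<mn$. Choose $m$ to maximise $mD(m)$. Put $D=D(m)$ and $Q_t=mD$.
> 2. Put $k=\lfloor\kappa\tau_tQ_t/\sigma\rfloor$. If $k\ge1$, open a gate $j$. Its *pool* is the set of $mn$ columns of $E_t$ with the largest jumps. Set
> $$b=\Big\lceil\frac{n}{\kappa^2\tau_t}\Big\rceil,\qquad H=\frac{D^2bL}{27k},\qquad v_j^i=H\,U_j^i\,\mathbf 1[i\in\Omega_t].$$
> 3. The gate is *live* at times $t+a$ for $0\le a<k$. At each of them, take $b$ unspent pool columns that did not wake at times $t,\dots,t+a-1$. Add their sentinel to $h_j$, with $t'=t$, $\eta=3H/D$ and $\alpha=H(1-a/k)$.

The numbers $U_j^i\in\{1/n,2/n,\dots,1\}$ are fixed in advance for every possible gate. Ties are broken by index. A gate remains in the model after it ceases to be live.

**Lemma 4.** *Run at most $\Lambda$ channels up to a time $u\le T$. Suppose that the construction ensures, in each channel:*

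- *(G1) $Q_t\le\sigma^2N^2/(\kappa^6\tau_t^4)$;*
- *(G2) if a gate with parameter $m$ opens at time $t$, then $|\Omega_s\setminus\Omega_t|\le mn/4$ at all times $s$ when it is live.*

*Then the $U_j^i$ can be chosen so that all required sentinels exist and the gates spend $o(n)$ columns. No change made by a gate alters any $B^i$ at $x^*$ or near an earlier proximal point. Moreover, each channel satisfies*
$$\frac1n\sum_t\sum_{i\in E_t}\delta_t^i\le\frac TN+\frac{3\sigma}\Lambda . \tag{6}$$

Proof: Appendix B.

Equation (6) says that steps obeying (G1) achieve little in total. A step that violates (G1) is long enough to be punished through the second part of Lemma 1. This gives the following trade-off.

**Theorem 3.** *Let $\varepsilon>0$ be below an absolute constant, let $T\le1/(600\varepsilon)$, and let $d\ge\varepsilon^{-6}$. For every lazy method there is $f\in\mathcal F(L,R)$ for which one of the following holds:*

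1. *$f(x_t)-f^*\ge\varepsilon LR^2$ for all $t\le T$.*
2. *For some $t$ with $\varepsilon^{-1/2}/\log^5(1/\varepsilon)\le t\le T$,*
$$f(x_t)-f^*\ge\frac{LR^2}{\varepsilon^4\,t^8\log^{49}(1/\varepsilon)} .$$

Proof: Appendix B.

In particular, suppose that a lazy method comes within a polylogarithmic factor of $LR^2/T^2$ at time $T$. Then on some function it has error $LR^2/\mathrm{polylog}(T)$ at an iterate as late as $T/\mathrm{polylog}(T)$. Balancing the two alternatives gives the anytime bound.

**Corollary 1.** *Let $T$ be sufficiently large and $d\ge T^{10}$. For every lazy method there are $f\in\mathcal F(L,R)$ and $t\in[T^{3/4},T]$ with*
$$f(x_t)-f^*\ge\frac{LR^2}{t^{8/5}\log^{50}t}.$$

*Proof.* Take $\varepsilon=T^{-8/5}$ in Theorem 3. In the first case use $t=T$. In the second, $t\ge T^{3/4}$ and $\varepsilon^{-4}t^{-8}=T^{32/5}t^{-8}\ge t^{-8/5}$. ∎

This is consistent with Theorem 4 of Flennerhag et al. (2023), which is conditional. Their argument bounds the error by $O(qL\|w^*\|^2/t^2)$, where $q$ measures hint quality and $w^*$ is a regret-preserving comparator. Take $\varphi(x,w)=x-w\odot\nabla f(x)$ and any hints computed along the trajectory. By Corollary 1, on some functions either their hypotheses fail or $q\|w^*\|^2\ge R^2t^{2/5-o(1)}$.

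## 6 Laziness meets a Known Horizon

Theorem 3 allows a method to overshoot and then recover. To rule out the accelerated rate for such methods too, we make long jumps cost time. Columns that jump far are stacked in groups, and each group later supplies one hold. A hold denies the method, for one step, every unspent column that is at or below its record. This bounds the total length of the long jumps. Channels of many widths then show that the short jumps cannot make up the difference.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$ and all $d\ge T^{12}$. For every lazy method there is $f\in\mathcal F(L,R)$ with*
$$\min_{t\le T}f(x_t)-f^*\ \ge\ c\,\frac{LR^2}{T^2}\cdot\frac{\log T}{\log\log T}.$$

Proof: Appendix B.

### 6.1 Perfect hints

One might suspect that (1) is simply not expressive enough. The next result shows otherwise. It adapts the classical subspace-minimisation argument for acceleration (Nemirovsky and Yudin, 1983), with a small tilt that keeps discovered coordinates movable.

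**Proposition 1.** *For every $f\in\mathcal F(L,R)$ there are $w_1,w_2,\ldots\in\mathbb R^d$ for which (1) satisfies $f(x_t)-f^*\le16LR^2/t^2$ for all $t\ge1$.*

Proof: Appendix B.

Thus each of our hard functions admits accelerating learning rates. The meta-learner it was built against cannot infer them from its observations.

## 7 Conclusion

Optimism accelerates a meta-learner that controls the update itself. It cannot give the same worst-case guarantee to one that controls only element-wise learning rates, whatever hints it derives from the trajectory. Any deterministic method that attains Nesterov's rate on its query sequence, uniformly in the dimension, must sometimes move a parameter whose partial derivative is zero.

Our hard functions are high-dimensional and have exactly vanishing partial derivatives. Such zeros are unavoidable at this generality, since without them signed learning rates can imitate any method. We do not treat randomised meta-learners or off-trajectory queries. The best anytime exponent for lazy methods lies between $1.119\ldots$ and $8/5$, and we do not determine it. At a known horizon our separation is logarithmic, and whether it can be made polynomial remains open.

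## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt and F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- M. Divilkovskiy. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- S. Flennerhag, T. Zahavy, B. O'Donoghue, H. van Hasselt, A. György and S. Singh. Optimistic meta-gradients. arXiv:2301.03236, 2023.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
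- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- G. Kornowski and O. Shamir. Open problem: Anytime convergence rate of gradient descent. *COLT*, 2024.
- K. Liang, L. Chen, B. Liu and Q. Liu. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085, 2024.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 1983.
- C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
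- Z. Zhang, J. Lee, S. Du and Y. Chen. Anytime acceleration of gradient descent. *COLT*, 2025.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $N,\ n$ | Accuracy parameter and number of columns, with $Ln=N$ |
| $\Lambda,\ \kappa$ | $\lceil\log_2N\rceil$ and $\Lambda^4$ |
| $F_t,\ p_t$ | Model and proximal point at time $t$ |
| $\pi_t^i,\ r_t^i,\ \delta_t^i$ | Gradient weight, record and jump of column $i$ |
| $\sigma,\ \Omega_t,\ E_t,\ \tau_t$ | Width, watched interval, eligible set and clock of a channel |
| $mn,\ D$ | Pool size of a gate and smallest jump in the pool |
| $k,\ b,\ H$ | Lifetime, sentinel size and offset range of a gate |

## B Proofs

### Proof of Lemma 1

Let $f$ be the envelope of
$$G(x)=\max\{F_u(x),\,-1+\gamma\|x-x^*\|\}+\ell(x)_+ ,$$
omitting the last term if no $\ell$ is given. For $\gamma>0$, the function $G$ has minimum $-1$, attained only at $x^*$. Hence $f\in\mathcal F(L,R)$ and $f^*=-1$.

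For small $\gamma$, we have $G=F_u=F_t$ near $p_t$ for each $t\le u$. Proximal points depend continuously on $x$, and a local minimum of a convex function is global. So $f$ agrees with the envelope of $F_t$ near $x_t$. The method therefore receives the same answers on $f$, and $f(x_t)\ge F_t(p_t)$.

Finally, $G\ge-1+\ell$, and the envelope of $\ell$ is $\ell-\|\nabla\ell\|^2/(2L)$. ∎

### Proof of Lemma 2

The twins of $S$ vanish in $x_0,\dots,x_t$ and in $p_0,\dots,p_{t-1}$. For $i\in S$ and $s<t'$, we have $x^i_{t'}\le r^i_{t'}-D\le p_s^i-D$. For $t'\le s<t$, laziness gives $p_s^i=x_s^i=x_t^i=x^i_{t'}$. Also $x^i_{t'}\le-D$, so each summand of (2) is at most $-D+2-4$ at $x^*$. These facts give the first four claims.

Sentinels have disjoint supports, and $\nabla\ell$ is nonpositive on the columns. So (4) gives
$$\langle\nabla\ell,L(x_t-p_t)\rangle\le\|\nabla\ell\|^2=2\eta^2/b,$$
which is the last claim. ∎

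### Proof of Lemma 3

Put $\lambda=F_t(p_t)-\sum_jh_j(p_t)_+$. Offsets are nonnegative, so $p_t^{i'}+i'/n\le\lambda$ for every column $i'$. A column $i$ that wakes for the first time satisfies $i/n-\pi_t^i/L=\lambda$ with $\pi_t^i>0$. This proves the second claim.

If $z$ columns wake for the first time, their weights are positive and differ pairwise by at least $L/n$. Hence $1\ge Lz(z-1)/(2n)$, and $z\le1+n\sqrt{2/N}\le2n/\sqrt N$. ∎

### Choice of the offsets

The method may manipulate old gates through their spent columns. We need the offsets of each gate to remain well spread under all such manipulations. Write $t_j$ for the opening time of gate $j$, $H_j$ for its offset range, and $\Omega_{t_j}$ for the interval its channel watched at that time.

**Lemma 5.** *The $U_j^i$ can be chosen so that every gate $j$ opened with $H_j\in[1/N,N]$ has the following property. For all $a_l\in\mathbb R$, all $H'_l\in[0,N]$, all intervals $\Omega'_l\subseteq[n]$, and every real interval $I$,*
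$$\#\Big\{i\in\Omega_{t_j}:\ x^i_{t_j}+\sum_{l\ne j}\big(a_l+H_l'U_l^i\mathbf 1[i\in\Omega_l']\big)_++H_jU_j^i\in I\Big\}\le\frac{\sigma n|I|}{H_j}+\frac n{N^2}.$$
*Here $l$ ranges over the at most $N\Lambda$ pairs of a time and a channel.*

*Proof.* Draw all $U_l^i$ independently and uniformly. Halt the construction if a required sentinel does not exist, so that it is defined for every draw. Fix $j$ and condition on all $U_l$ with $l\ne j$. This determines whether gate $j$ opens. It also determines $x_{t_j}$, $\Omega_{t_j}$ and $H_j$, because no answer before time $t_j$ involves $U_j$.

We may assume that $a_l\in[-N,0]$. Larger values shift all columns equally, and smaller values have the same effect as $-N$. Round each $a_l$ and $H_l'$ to a grid of mesh $N^{-6}$. This changes each displayed sum by at most $2\Lambda N^{-5}$, and we enlarge $I$ by that amount at both ends.

There are $\exp(O(N\Lambda^2))$ choices of the rounded parameters and the $\Omega_l'$. For each choice, the displayed quantities have at most $n^2$ possible values in total. It therefore suffices to consider the at most $n^4$ closed intervals $I'$ with endpoints among these values.

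For fixed parameters and $I'$, the count is a sum of at most $n$ independent indicators. Its mean is at most $\sigma n|I'|/H_j+1$. By Hoeffding's inequality, it exceeds its mean by $n/(2N^2)$ with probability at most
$$\exp\big(-n/(2N^4)\big)\le\exp(-N^2/2).$$
By a union bound, with positive probability this happens for no gate and no choice.

Enlarging $I$ adds at most $4\Lambda nN^{-4}$ to the bound. Since $4\Lambda nN^{-4}+1\le n/(2N^2)$, the claim follows. ∎

### Proof of Lemma 4

Fix the offsets from Lemma 5.

*Parameters.* Consider a gate with parameters $m,D,k,b,H$. Put $Q=mD$, let $\tau$ be the clock at its opening, and set $\rho=\sqrt{\sigma/(NH)}$. From (G1) and $\tau\ge\sqrt N/\kappa$, we get $Q\le\sigma^2/\kappa^2$. Also $D\le\sigma$. Hence
$$k\le\tau,\qquad k\le\kappa\tau m. \tag{7}$$
Using $bL\ge N/(\kappa^2\tau)$, then $k\le\kappa\tau Q/\sigma$, and then (G1),
$$\Big(\frac{k\rho}m\Big)^2=\frac{27k^3\sigma}{Q^2\,bLN}\le\frac{27\kappa^5\tau^4Q}{\sigma^2N^2}\le\frac{27}\kappa .$$
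For large $N$ this gives
$$3k\rho\le m/4. \tag{8}$$
In particular $\rho\le m\le\sigma$, so $H=\sigma/(N\rho^2)\ge1/N$. Also $H\le bL\le N$, so $\rho\ge N^{-2}$.

*Induction.* We prove three statements by induction on $t$.

- (a) No two gates live at time $t$ share both their channel and their value of $m$.
- (b) All gate sentinels required at time $t$ exist.
- (c) For each live gate $j$, at most $3\rho n$ unspent columns of $\Omega_{t_j}$ wake at time $t$ without having woken at times $t_j,\dots,t-1$.

Let $j$ be live at time $t$. By (8) and (c) at earlier times,

$(*)$ at most $mn/4$ columns of $\Omega_{t_j}$ woke, while unspent, at times $t_j,\dots,t-1$.

For (a), suppose that $t_j<t$ and that a gate with the same channel and the same $m$ opens at time $t$. Its $mn$ pool columns are unspent and jump at time $t$, so they woke at time $t-1$. By $(*)$, at most $mn/4$ of them lie in $\Omega_{t_j}$. By (G2), at most $mn/4$ lie outside it. This is a contradiction.

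For (b), statement (a) shows that at most $\Lambda^2$ gates are live at each time $s\in[t_j,t]$. Each had clock at least $\tau_{t_j}/2$ when it opened. This is immediate for the constant clock. For the other clock, (7) shows that a gate live at time $s$ opened after time $s/2$. So each requests at most $4n/(\kappa^2\tau_{t_j})$ columns per step. By (7), all requests during $[t_j,t]$ total at most
$$4\Lambda^2mn/\kappa\le mn/4.$$
By $(*)$, at most $mn/4$ further pool columns are lost by waking. A pool column can be reserved only after such a waking, so holds take nothing more. The pool has $mn$ columns, which proves (b).

For (c), note that $2\eta^2/(bL)=2H/(3k)$. Lemma 2, applied to the sentinel added at time $t=t_j+a$, gives
$$h_j(p_t)>H\Big(1-\frac{a+1}k\Big)\ge0. \tag{9}$$
The term of gate $j$ in (3) is therefore not truncated at $p_t$. A column counted in (c) has $x_t^i=x^i_{t_j}$ by laziness, and it attains the maximum at $p_t$. Hence
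$$x^i_{t_j}+\frac in+\sum_{l\ne j}\big(h_l(p_t)+v_l^i\big)_++HU_j^i=F_t(p_t)-h_j(p_t)+\frac{\pi_t^i}L .$$
Fewer than $\rho n$ columns have $\pi_t^i>1/(\rho n)$. For the others, the right side lies in a common interval of length $1/(\rho N)$. Lemma 5 holds, with the same proof, when the fixed staircase $i/n$ is added to $x^i_{t_j}$, and we take the offsets from that version. It bounds the number of these other columns by
$$\frac{\sigma n}{\rho NH}+\frac n{N^2}\le2\rho n.$$
This proves (c).

*Invisibility.* Let $\ell$ be the sentinel that gate $j$ adds at time $t_j+a$. Since $\eta D=3H$, Lemma 2 gives $\ell+v_j^i\le-H$ at $x^*$ and at each $p_s$ with $s<t_j$. The gate's terms thus vanish near these points. For $s=t_j+a'$ with $0\le a'<a$, Lemma 2 and (9) give
$$\ell(p_s)=H(1-a/k)<h_j(p_s).$$
So $h_j$ is unchanged near $p_s$.

*Summation.* Fix a channel and a value of $m$. By (a), the corresponding gates have disjoint lifetimes, and by (7) these end before time $2T$. For the constant clock, $\sum k/\tau\le2$. For the clock $\tau_t=t$, each $k/t_j$ is at most twice the sum of $1/s$ over the gate's lifetime. Since $\sum_{s<2T}1/s\le\Lambda$, in both cases
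$$\sum k/\tau\le2\Lambda. \tag{10}$$
A gate spends at most $2kn/(\kappa^2\tau)$ columns. All gates together thus spend at most $4\Lambda^3n/\kappa^2=o(n)$.

In a fixed channel, $Q_t\le\sigma(k+1)/(\kappa\tau_t)$ at every time, including times when $k=0$. Summing (10) over $m$ and using $\sum_t1/\tau_t\le\Lambda$ gives
$$\sum_tQ_t\le3\sigma\Lambda^2/\kappa.$$
The jumps in $E_t$ with ranks in $(mn,2mn]$ sum to at most $mnD(m)\le nQ_t$. The largest $2^{-\Lambda}n$ jumps sum to at most $n/N$. Hence
$$\frac1n\sum_{i\in E_t}\delta_t^i\le\frac1N+\Lambda Q_t.$$
Summing over $t$ gives (6). ∎

### Proof of Theorem 3

Take $N=1/(30\varepsilon)$. Then $T\le N/20$ and $2n\le128N^6\le d$.

Use no holds. From time $t_0=\lceil\sqrt N/\kappa\rceil$ on, run one channel with $\sigma=1$, $\Omega_t=[n]$ and $\tau_t=t$. Let $E_t$ consist of all unspent columns. Condition (G2) is trivial. If (G1) fails at some time $t\le T$, stop at the first such time, before changing the model, and put $u=t-1$. Otherwise put $u=T$.

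Lemma 4 applies up to time $u$. All changes are invisible, and $F_u(x^*)=\max_i(-2+i/n)=-1$.

By Lemma 3, at most $2t_0n/\sqrt N=o(n)$ columns wake before time $t_0$. Only $o(n)$ columns are spent. So more than $n/2$ columns belong to neither set. By (5) and (6), the sum of $\min\{1,-r^i_{u+1}\}$ over these columns is at most
$$n\Big(\frac{2T+1}N+\frac3\Lambda\Big)\le\frac n8 .$$
One of them therefore has $p_t^i\ge-1/4$ for all $t\le u$. Since $B^i\ge0$, we get $F_t(p_t)\ge-1/4$ for all $t\le u$, and Lemma 1 applies.

If $u=T$, every error is at least $3/4\ge20N\varepsilon=\varepsilon LR^2$. This is the first alternative.

Otherwise, at $t=u+1$ there are $b=mn$ unspent columns with jumps at least $D$, where $mD>N^2/(\kappa^6t^4)$. Form their sentinel with $t'=t$, $\eta=bLD/4$ and $\alpha=\eta D/2$. By Lemma 2, it is negative at $p_0,\dots,p_u$ and at $x^*$. The second part of Lemma 1 gives
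$$f(x_t)-f^*\ge\alpha-\frac{\eta^2}{bL}=\frac{NmD^2}{16}\ge\frac{N(mD)^2}{16}\ge LR^2\,\frac{N^4}{320\,\Lambda^{48}\,t^8}.$$
Since $t\ge t_0$, this is the second alternative once $\varepsilon$ is small enough. ∎

### Proof of Theorem 4

Take $N=CT^2\log\log T/\log T$, with an absolute constant $C$ chosen below. For large $T$, we have $20T\le N\le T^2$, $T^2/N\le\Lambda$ and $2n\le d$. Let $\Gamma$ be the power of two in $[\kappa^7,2\kappa^7)$, and put
$$J=\Big\lfloor\frac{\log N}{4\log\Gamma}\Big\rfloor=\Big(\frac1{56}+o(1)\Big)\frac{\log T}{\log\log T},$$
$$b_0=\Big\lceil\frac n{20T}\Big\rceil,\qquad\zeta=\frac3{b_0L}\le\frac{60T}N .$$

*Construction.* Let $i_t$ be the smallest column that has woken by time $t$. Some column wakes at time $0$, so $i_t$ is defined. The adversary keeps a stack of groups of columns, initially empty. At each time $t\ge1$ it does the following.

1. **Push.** Let $q$ denote the current height of the stack. While there are $b_0$ unspent, unreserved columns with $\delta_t^i>(q+1)\zeta$, reserve them and push them as a group. When this stops, fewer than $b_0$ such columns remain. Mark them as *discarded*. The mark matters only in the analysis.
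2. **Run the channels.** Use $\tau_t=T$ and one channel for each $\sigma\in\{\Gamma^{-1},\dots,\Gamma^{-J}\}$. It watches $\Omega_t=[i_{t-1},i_{t-1}+\sigma n)\cap[n]$. Its set $E_t$ consists of the unspent, unreserved columns of $\Omega_t$ with $\delta_t^i\le\sigma/\Gamma$.
3. **Pop.** If the stack has height $q\ge1$, pop its top group. Form the group's sentinel $\ell$ with $\eta=1$, $\alpha=q\zeta$, and $t'$ equal to its push time. Add the hold
$$A_t=M_t+\ell,\qquad M_t(x)=\max_i\{r_t^i+B^i(x)\}.$$

Call a time *closed* if a hold is added, and *open* otherwise.

*The channels are valid.* We claim that the columns woken by time $t$ are exactly $i_t,\dots,n$. If this holds before time $t$, only previously woken columns have offsets, so Lemma 3 applies at time $t$. Suppose that $i$ wakes for the first time and that some $i'>i$ has still not woken. Then $0=p_t^{i'}<(i-i')/n$, which is impossible. This proves the claim by induction, and shows that Lemma 3 applies at all times.

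Condition (G1) holds because $Q_t\le\sigma^2/\Gamma$ and $T^4/N^2\le\kappa$. For (G2), a gate has $k\le\kappa Tm/\Gamma$. By Lemma 3, at most $2kn/\sqrt N\le mn/4$ columns enter the watched interval during its life. So Lemma 4 applies.

*The holds are valid.* We show by induction on $t$ that a popped group satisfies the hypotheses of Lemma 2, and that

$(**)$ at a closed time $t$, an unspent column with $x_t^i\le r_t^i$ does not wake, and $x_{t+1}^i=r^i_{t+1}$.

A group has $x^i<r^i$ when it is pushed, and every time from its push to its pop is closed. Gates never spend reserved columns. So $(**)$ at earlier times shows that the group has not woken since its push. Lemma 2 applies and gives
$$\ell(p_t)\ge(q-\tfrac23)\zeta>0. \tag{11}$$
Thus $F_t(p_t)>M_t(p_t)\ge r_t^i+B^i(p_t)$ for all $i$. An unspent column with $x_t^i\le r_t^i$ has $p_t^i\le r_t^i$, so it does not attain the maximum. It therefore does not wake or move, and $r_{t+1}^i=p_t^i=x_{t+1}^i$. This proves $(**)$.

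Next we check that $A_t$ is invisible. The group in position $q$ jumped by more than $q\zeta$ at its push time $t'$.

- For $s<t'$, Lemma 2 gives $\ell(p_s)<0$. Since $r_t^i\le p_s^i$, we get $A_t(p_s)<M_t(p_s)\le F_s(p_s)$.
- For $t'\le s<t$, the group popped at time $s$ had position at least $q+1$. Records never increase, so Lemma 2 and (11) give $A_t(p_s)\le M_s(p_s)+q\zeta<A_s(p_s)$.

Both cases use that $B^i(p_s)$ does not change after time $s$. Finally, $M_t(x^*)\le1$ and $\ell(x^*)\le-2$. Hence all changes are invisible and $F_T(x^*)\le-1$.

*The total length of the jumps.* Jumps are at most $1$, so the height of the stack is below $1/\zeta\le T$. There are at most $T$ pops, and hence at most $2T$ pushes. At most $3Tb_0\le n/5$ columns are reserved or discarded.

Call a column *good* if $i>n/2$ and it is never spent, reserved or discarded. At least $n/4$ columns are good.

Split $\{1,\dots,T\}$ into *rounds* by cutting after each open time. By $(**)$, no column wakes for the first time at a closed time. So each channel's interval $\Omega_t$ is constant within a round. Also by $(**)$, a good column that jumps does not wake again before the last time of that round. It therefore jumps at most once per round.

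Let $q_e$ be the greatest height of the stack in round $e$, and put $D_e=(q_e+1)\zeta$. Every jump of a good column in round $e$ is at most $D_e$. Each round starts with an empty stack, so $\sum_eq_e\le2T$. Hence
$$\sum_eD_e\le3T\zeta\le180\,T^2/N. \tag{12}$$

*Every scale needs long jumps.* Suppose that column $1$ wakes by time $T$. Fix a channel of width $\sigma$ and a good column $i$. Let $t$ be the first time with $i_t\le i-\sigma n$. Column $i_t$ wakes for the first time at $t$, so Lemma 3 gives $p_t^i<-\sigma$.

If $i$ jumps at a time $s\le t$, it woke at time $s-1$. Hence $i_{s-1}\le i<i_{s-1}+\sigma n$, which means that $i\in\Omega_s$. By (5),
$$\sigma\le\sum_{s\le T}\frac{\pi_s^i}L+\sum_{1\le s\le T:\ i\in\Omega_s}\min\{\delta_s^i,\sigma\}.$$

Sum this over good columns and divide by $n$. Jumps of size at most $\sigma/\Gamma$ are bounded by (6). Larger jumps occur only in rounds with $D_e>\sigma/\Gamma$. In each such round, at most $\sigma n$ good columns contribute, once each. Therefore
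$$\frac\sigma4\le\frac{2T+1}N+\frac{3\sigma}\Lambda+\sigma\sum_{e:\,D_e>\sigma/\Gamma}\min\{D_e,\sigma\}.$$
Since $\sigma\ge N^{-1/4}$ and $T/N=N^{-1/2+o(1)}$, the last sum is at least $1/5$ for large $T$.

Now add these bounds over the $J$ widths. For a given round $e$, at most one width lies in $[D_e,\Gamma D_e)$, and the widths below $D_e$ sum to at most $2D_e$. By (12),
$$\frac J5\le3\sum_eD_e\le\frac{540}{C}\cdot\frac{\log T}{\log\log T}.$$
For $C=2\cdot10^5$ and large $T$, this contradicts the value of $J$.

So column $1$ never wakes, and $F_t(p_t)\ge p_t^1+B^1(p_t)\ge0$ for all $t\le T$. Lemma 1 gives an $f\in\mathcal F(L,R)$ with $f(x_t)-f^*\ge1=LR^2/(20N)$ for all $t\le T$. ∎

### Proof of Proposition 1

Write $g_t=\nabla f(x_t)$ and $\Delta_t=f(x_t)-f^*$. Let $S_t$ be the support of $g_t$, with $S_{-1}=\emptyset$. Rule (1) can reach any point of the affine space $X_t=x_t+\mathbb R^{S_t}$. If $x^*\in X_t$, move there and stay.

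Otherwise, for a small $\theta\in(0,1)$, let $x_{t+1}$ minimise
$$f-\theta\langle g_t,\cdot\rangle=(1-\theta)f+\theta\big(f-\langle g_t,\cdot\rangle\big)$$
over $X_t$. The last bracket is minimised at $x_t$. The sublevel sets of $f$ are bounded, because its minimiser is unique. So $x_{t+1}$ exists and lies in the bounded set $\{f\le f(x_t)\}$.

As $\theta\to0$, the value $f(x_{t+1})$ tends to $\min_{X_t}f$. This minimum exceeds $f^*$ and is at most $f(x_t)-\|g_t\|^2/(2L)$. We can therefore choose $\theta$ so that
$$\Delta_{t+1}\le\Delta_t-\frac{\|g_t\|^2}{4L},\qquad\theta\,|\langle g_t,x_{t+1}-x^*\rangle|\le\frac{\Delta_{t+1}}2 .$$

Optimality gives $g_{t+1}=\theta g_t$ on $S_t$. Hence the sets $S_t$ are increasing, and $x_t$ agrees with $x_0$ outside $S_{t-1}$. Let $R_t$ be the norm of $x_0-x^*$ restricted to $S_t\setminus S_{t-1}$. Then $\sum_tR_t^2\le R^2$.

Splitting the inner product over $S_{t-1}$ and $S_t\setminus S_{t-1}$ gives
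$$\Delta_t\le\langle g_t,x_t-x^*\rangle\le\Delta_t/2+\|g_t\|R_t.$$
While the errors are positive, it follows that $\Delta_t-\Delta_{t+1}\ge\Delta_t^2/(16LR_t^2)$, and so
$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac1{16LR_t^2}.$$
Summing and applying the Cauchy–Schwarz inequality gives $1/\Delta_t\ge t^2/(16LR^2)$. ∎
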